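\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ce}{\mathrm{c}}
\newcommand{\mrep}{m^{\mathrm{rep}}}
\newcommand{\amb}{\mathrm{amb}}

\title{When Does Retraining Reproduce Multicalibration Error?\\
Sharp Bounds for ERM under Random Dataset Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenberg, Bhattacharjee, Fawaz and Jha assess multicalibration uniform convergence by retraining classifiers on datasets of prescribed demographic composition and inspecting the dispersion of their calibration errors. Uniform convergence does not control this dispersion, which can stay constant for a class of two predictors. We determine when it vanishes. Suppose that the number of examples of each group and label is chosen at random within a factor of two, and that zero-one Empirical Risk Minimization (ERM) is run on two independent datasets with these counts. For $k$ groups and VC dimension $d\ge4$, the two predictors have calibration errors within $\epsilon$ of each other on every frequent category, with probability $1-\delta$, at a worst-case sample size of
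\[
\Theta\left(\frac{k^4}{\epsilon^4\delta^2}+\frac{kd}{\epsilon^2}\right).
\]
The VC dimension thus has no effect until it exceeds $k^3/(\epsilon\delta)^2$. The upper bound needs no convexity, margin condition or tie-breaking rule. The first term is unavoidable for every proper learner with excess risk at most $\epsilon^2/k^2$.
\end{abstract}

\section{Introduction}

A fairness audit describes one trained model. Models are retrained, and fairness measurements are known to move when the training sample is redrawn \cite{friedler,cooper}. A practitioner who has audited one model would like to know whether the findings will hold for the next.

Multicalibration \cite{hebert} asks for calibration on each group in a collection. Its uniform convergence theory, developed by Shabat et al.\ \cite{shabat} and Rosenberg et al.\ \cite{rosenberg}, compares the empirical and true calibration errors of \emph{the same} predictor. The experiments of \cite{rosenberg} measure something else. They fix how many examples come from each group, redraw the training set many times, and read the dispersion of the resulting calibration errors as a proxy for the uniform convergence error. Neural networks dispersed less than their capacity suggested, which the authors ascribe to loose bounds.

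We take the dispersion itself as the object of study: \emph{how many examples does ERM need before its calibration errors are determined by the composition of its training set?} At a given composition there may be no such number. Two predictors can have the same overall risk and very different calibration errors, and sampling noise then chooses between them at every sample size. However, a tie of this kind is broken by changing the composition. We show that most compositions avoid all such ties, and we find the exact cost. To our knowledge, the question has not been considered before. Our contributions are as follows.

\begin{enumerate}
\item We bound the dispersion of any penalized ERM by its generalization gap plus a term that does not depend on the predictor class (Theorem~\ref{thm:general}). For VC classes this gives the sample complexity in the abstract.
\item We prove lower bounds that match in $k,d,\epsilon$ and $\delta$ simultaneously, up to an absolute constant, for every tie-breaking rule (Theorem~\ref{thm:main}). The first term applies to all sufficiently accurate proper learners (Theorem~\ref{thm:all}).
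\item For classes with no capacity bound, we show that the generalization gap can be replaced by the disagreement among the exact minimizers of a single dataset (Theorem~\ref{thm:amb}).
\end{enumerate}

\section{Background}\label{sec:background}

Let $\cD$ be a distribution on $\mathcal X\times\{0,1\}$, let $\cH$ be a class of predictors $h:\mathcal X\to\{0,1\}$, and let $\mathsf G$ be a collection of $k$ possibly overlapping groups $g\subseteq\mathcal X$. We assume that the minima below are attained and that the quantities we use are measurable. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\begin{definition}[Calibration error \cite{shabat,rosenberg}]
A \emph{category} is a pair $(g,v)$ of a group and a predicted label. Its \emph{frequency} under $h$ is $\Pr[h(x)=v\mid x\in g]$, and its calibration error is
\[
\ce(h,g,v)=v-\E[y\mid x\in g,\ h(x)=v].
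\]
\end{definition}

A \emph{cell} is a pair $j=(g,y)$ of a group and a true label. There are $2k$ cells, each assumed to have positive probability. Let $P_j$ be $\cD$ conditioned on cell $j$. A \emph{composition} is a vector $t=(t_j)$ of positive integers. A dataset $S$ of composition $t$ consists of $t_j$ draws from $P_j$ for each $j$, all independent.

For a loss $\ell(h,z)\in[0,1]$, let $e_j(h)$ be the expected loss under $P_j$, and let $\hat e_j(h)$ be the average loss on the examples drawn for cell $j$. A \emph{penalized ERM} returns
\begin{equation}\label{eq:erm}
h_S\in\operatorname*{argmin}_{h\in\cH}\Big\{R(h)+\sum_{z\in S}\ell(h,z)\Big\},
\end{equation}
where $R$ is a fixed function and ties are broken in any way. The objective makes no use of group membership. By \emph{ERM} we mean the case of zero-one loss and $R=0$. It targets the risk $L_t(h)=\sum_jt_je_j(h)/|t|$, where $|t|=\sum_jt_j$.

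\begin{definition}[Design]
A \emph{design} draws the counts $t_j$ independently, with $t_j$ uniform on the window $\{n_j,\dots,n_j+w_j-1\}$. We write $N=\sum_j(n_j+w_j)$. The \emph{balanced design at scale $n$} has $n_j=w_j=n$ for all $j$, so that $2kn\le|t|<4kn$.
\end{definition}

\begin{definition}[Reproducibility]
Draw $t$ from the design, and train on two independent datasets $S,S'$ of composition $t$. The runs \emph{disagree} if some category has frequency at least $\psi$ under both outputs and
\[
|\ce(h_S,g,v)-\ce(h_{S'},g,v)|>\epsilon .
\]
The learner is \emph{$(\epsilon,\delta,\psi)$-reproducible} if this has probability at most $\delta$.
\end{definition}

This idealizes the protocol of \cite{rosenberg}. We use independent draws in place of splits of a finite dataset, and windows in place of a grid of counts. We also prescribe label counts within each group, which Section~\ref{sec:eval} shows to be necessary.

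\begin{definition}[Sample complexity]
Let $n_0$ be the least integer such that every ERM is $(\epsilon,\delta,\psi)$-reproducible under the balanced design at every scale $n\ge n_0$, for all distributions, all collections of $k$ groups and all classes of VC dimension at most $d$. We set $\mrep_{k,d}(\epsilon,\delta,\psi)=2kn_0$.
\end{definition}

\section{Relating Dispersion and ERM Generalization}\label{sec:main}

We first state the answer to our question, and then the general inequality behind its upper bound.

\begin{theorem}\label{thm:main}
For all $k,d\ge1$ and $\epsilon,\delta,\psi\in(0,1)$,
\[
\mrep_{k,d}(\epsilon,\delta,\psi)\le C\left(\frac{k^4}{\psi^4\epsilon^4\delta^2}+\frac{kd}{\psi^2\epsilon^2}\right).
\]
There is an absolute constant $C_0$ such that for $d\ge4$, $\psi\le1/3$ and $\epsilon,\delta\le1/C_0$,
\[
\mrep_{k,d}(\epsilon,\delta,\psi)\ge \frac1C\left(\frac{k^4}{\epsilon^4\delta^2}+\frac{kd}{\epsilon^2}\right).
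\]
The lower bound holds whichever tie-breaking rule is used.
\end{theorem}

For comparison, the uniform convergence bound of \cite{shabat,rosenberg} for $k$ groups of frequency $1/k$ is of order $k(d+\log(k/\delta))/(\psi\epsilon)^2$. Reproducibility has an additional cost, polynomial in $k$ and $1/\delta$, which is the same for simple and for rich classes. Locating $h_S$ among the near-optimal predictors would not give this additive form. Even on a smooth ROC curve, predictors within $\sqrt{d/N}$ of the optimal risk have cell errors as far apart as $(d/N)^{1/4}$.

Define the generalization gap of the trained predictor on cell $j$, and its largest mean over the compositions of the design, by
\[
\Delta_j=\big(e_j(h_S)-\hat e_j(h_S)\big)_+,\qquad \bar\Delta_j=\max_t\E[\Delta_j\mid t].
\]

\begin{theorem}\label{thm:general}
Consider any class, any loss with values in $[0,1]$, any penalized ERM and any design. For each cell $j$ there is a deterministic function $\phi_j$ of the composition such that
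\[
\E\Big[\big(|e_j(h_S)-\phi_j(t)|-\Delta_j-\bar\Delta_j\big)_+^2\Big]\le\frac{450\sqrt N}{w_j}.
\]
\end{theorem}

\noindent\textbf{Proof Ideas:} The optimal value in \eqref{eq:erm} fluctuates by $O(\sqrt N)$, whatever the class. Adding examples to cell $j$ bounds the true error of $h_S$ from below by a slope of the expected optimal value. Deleting examples bounds its training error from above by another slope. These slopes are nonincreasing in $t_j$ up to the generalization gap, so they can differ substantially at only a few counts. We choose the number of added and deleted examples separately for each count, and a covering argument sums the resulting bounds without logarithmic loss. Appendix~\ref{app:general} gives the proof.

\begin{corollary}\label{cor:cal}
Take the zero-one loss and let $\eta=\psi\epsilon/6$. If $\bar\Delta_j\le\eta$ for all $j$, then two runs of a penalized ERM disagree with probability at most
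\[
\frac{900\sqrt N}{\eta^2}\sum_j\frac1{w_j}+2\sum_j\Pr[\Delta_j>\eta].
\]
\end{corollary}

As with the reduction in \cite{rosenberg}, any available generalization bound can be substituted here. It only has to cover the trained predictor.

\subsection{Illustrative Examples}

We consider three situations in which a practitioner might use these bounds. The remaining proofs for this section are in Appendix~\ref{app:three}.

\subsubsection{Scenario 1: A balanced dataset and a VC class}

Under the balanced design, $n\ge C(d+\log(2k/\delta))/\eta^2$ ensures that $\bar\Delta_j\le\eta$ and that the second term of Corollary~\ref{cor:cal} is at most $\delta/2$, by fact (F2) of Appendix~\ref{app:general}. The first term equals $3600k^{3/2}/(\eta^2\sqrt n)$, which is at most $\delta/2$ once $n\ge Ck^3/(\eta^4\delta^2)$. This requirement absorbs the logarithm, and the upper bound of Theorem~\ref{thm:main} follows.

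\subsubsection{Scenario 2: A nearly representative dataset}

Suppose that the groups partition $\mathcal X$ and that cell $j$ has probability $p_j$. To stay close to the population proportions, take $n_j=\lceil Mp_j\rceil$ and $w_j=\lceil\rho n_j\rceil$ with $\rho\in(0,1]$. The same calculation gives reproducibility when
\[
M\ge C\left(\frac{(\sum_j1/p_j)^2}{\rho^2\psi^4\epsilon^4\delta^2}+\frac{d}{\psi^2\epsilon^2\min_jp_j}\right).
\]
Any relative perturbation $\rho\gg M^{-1/2}$ therefore suffices asymptotically. The rarest cell enters the first term quadratically, because its examples compete with the sampling noise of the whole dataset. In uniform convergence bounds the rarest group enters only linearly.

\subsubsection{Scenario 3: No capacity bound}

Let $\amb_j(S)$ be the $P_j$-probability of the set of points on which some two exact empirical minimizers disagree. This is the \emph{ambiguity} of Marx et al.\ \cite{marx} at tolerance zero, evaluated on the distribution of the cell.

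\begin{theorem}\label{thm:amb}
For every class, every ERM, every design and every cell $j$,
\[
\E\,|e_j(h_S)-e_j(h_{S'})|\le2\,\E[\amb_j(S)]+\frac{10N^{1/4}}{\sqrt{w_j}}.
\]
\end{theorem}

Thus the class can add to the dispersion across datasets only if it produces ties within a dataset. Lemma~\ref{lem:cal} converts the bound to calibration errors.

\section{Evaluation of the Bounds}\label{sec:eval}

We evaluate the upper bound through three questions. The answers to the first two prove the lower bound of Theorem~\ref{thm:main}, with details in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Q1.} \textit{Can another training procedure avoid the first term?}

It cannot if it is accurate and returns a member of the class.

\begin{theorem}\label{thm:all}
Let $k\ge1$, $\epsilon\le1/1600$ and $\psi\le1/3$. There are $k$ disjoint groups, a class $\cH$ of VC dimension at most $4$ and a family of distributions with the following property. Suppose that, under the balanced design at a scale $n\ge10k$, a learner with outputs in $\cH$ is $(\epsilon,\delta,\psi)$-reproducible and satisfies
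\[
\E\Big[L_t(h_S)-\min_{h\in\cH}L_t(h)\Big]\le\epsilon^2/k^2
\]
for every distribution in the family. Then $kn\ge k^4/(C\epsilon^4\delta^2)$. This holds even if the learner sees the groups and the two runs share a random seed.
\end{theorem}

In the construction, a predictor divides a fixed amount of accuracy between two cells of its choice, in steps of order $\epsilon$. The best choice is the two largest cells, whose sizes differ by only about $n/k$. This allows consecutive steps to be nearly tied at most compositions. Consecutive steps also make opposite predictions on a noisy region present in every group, so the noise of the entire dataset decides between them.

\medskip\noindent\textbf{Q2.} \textit{Does the capacity of the class matter at all?}

It does, once it is large enough.

\begin{theorem}\label{thm:capacity}
There are absolute constants $C_1,\epsilon_1,\delta_1>0$ such that the following holds for $k\ge1$, $d\ge7$, $\epsilon\le\epsilon_1$ and $\psi\le1/3$. For some distribution, $k$ groups and class of VC dimension at most $d$, two runs of any ERM disagree with probability at least $\delta_1$ at \emph{every} composition of the balanced design at scale $n=\lfloor d/(C_1\epsilon^2)\rfloor$.
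\end{theorem}

Shattering $d$ points with random labels is not enough here, since unequal label counts resolve the ties. Instead, we build a subclass that overfits one cell and thereby saves a number of training errors that is almost \emph{independent of the size of that cell}. This imitates Wilks' phenomenon for likelihood ratios \cite{wilks}. Two such subclasses, acting on different cells, remain nearly tied at all compositions.

\medskip\noindent\textbf{Q3.} \textit{Which features of the setting are needed?}

\emph{The label counts must vary.} Take one group with balanced labels and $\cH=\{h_0,h_1\}$, where $h_y$ errs on a quarter of the cell with label $y$ and nowhere else. Then $\ce(h_0,g,1)=1/5$ and $\ce(h_1,g,1)=0$. If the two label counts differ by $O(\sqrt{|t|})$, each predictor is the unique minimizer with probability bounded away from zero, by the central limit theorem. This covers exactly balanced datasets, as well as i.i.d.\ sampling within the group at any large group size.

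\emph{The loss must determine the calibration error.} Theorem~\ref{thm:general} applies to bounded surrogate losses, but it then controls only the surrogate risks. Let the labels be balanced, and in both cells let $(2y-1)x$ equal $1$ with probability $2/3$ and $-2$ otherwise. A regularized hinge-loss SVM with one weight and no intercept has a convex objective whose derivative at zero is $-\sum_i(2y_i-1)x_i$. This sum is centered, so the sign of the weight is asymptotically a fair coin at every composition. The calibration error of $(g,1)$ is accordingly $1/3$ or $2/3$. In particular, comparisons of dispersion between surrogate-trained models, such as those in \cite{rosenberg}, need not follow capacity even when the capacity bounds are tight.

\section{Related Work}

\subsection{Concentration of ERM}

Deducing concentration of a minimizer from concentration of the optimal value is a standard idea. In spin glass theory, convexity of the free energy in a coupling constant gives self-averaging of its derivative for most values of that constant, with the same exponent $1/4$ \cite{gg,panchenko}. That argument is the closest precedent for Theorem~\ref{thm:general}. In our setting it would concern \emph{training} errors under random \emph{weights}. Sample counts behave differently: the expected optimal value need not be concave in them, and Theorem~\ref{thm:capacity} shows that true errors require an extra term.

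Chatterjee \cite{chatterjee} and van de Geer and Wainwright \cite{vdgw} prove concentration of the overall error under convexity or curvature conditions. Caponnetto and Rakhlin \cite{cr} show that ERM over a Donsker class is stable when $o(\sqrt N)$ examples change, whereas we redraw all of them. Breaking ties by a random perturbation also underlies the isolation lemma \cite{mvv}.

\subsection{Multicalibration Error}

Our question comes from the experiments of Rosenberg et al.\ \cite{rosenberg}, and our notion of calibration error is theirs and that of Shabat et al.\ \cite{shabat}. Recent work studies the optimal number of examples for learning a predictor with \emph{small} multicalibration error \cite{collina,noarov,okoroafor}, using algorithms designed for that purpose. We study the errors, possibly large, of a learner that ignores the groups. Rolf et al.\ \cite{rolf} study how dataset composition affects expected group risks.

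\subsection{Other Notions of Reproducibility}

Impagliazzo et al.\ \cite{ilps} require two runs with a shared seed to return identical outputs. They show that deciding the bias of a coin to accuracy $\alpha$ then takes order $1/(\alpha\delta)^2$ samples, and the last step in the proof of Theorem~\ref{thm:all} is a version of their argument. Identical outputs are unattainable even for thresholds \cite{bun}, and Hopkins et al.\ \cite{hopkins} construct learners for relaxed notions. These works place the shared randomness in the algorithm. We place it in the composition and leave ERM unchanged, so that the disagreement probability tends to zero while the excess risk for $L_t$ keeps its usual rate $\sqrt{d/N}$.

\section{Conclusion and Future Work}

At most compositions, the calibration errors of ERM are nearly determined by the composition. For a fixed frequency threshold $\psi$, we found the sample size at which this happens up to a constant factor. It is the sum of a uniform convergence term and a term that does not involve the predictor class.

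We have not optimized the dependence on $\psi$. Our lower bound in $k$ uses the spacing of the two largest uniform counts, so smoother designs might improve that dependence for small classes. It would also be useful to find conditions under which the hard predictions of surrogate minimizers are reproducible.

\begin{thebibliography}{99}\small
\bibitem{friedler} S. Friedler, C. Scheidegger, S. Venkatasubramanian, S. Choudhary, E. Hamilton and D. Roth. A comparative study of fairness-enhancing interventions in machine learning. \emph{FAT*}, 2019.
\bibitem{cooper} A. F. Cooper et al. Arbitrariness and social prediction: The confounding role of variance in fair classification. \emph{AAAI}, 2024.
\bibitem{hebert} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{shabat} E. Shabat, L. Cohen and Y. Mansour. Sample complexity of uniform convergence for multicalibration. \emph{NeurIPS}, 2020.
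\bibitem{rosenberg} H. Rosenberg, R. Bhattacharjee, K. Fawaz and S. Jha. An exploration of multicalibration uniform convergence bounds. arXiv:2202.04530, 2022.
\bibitem{marx} C. Marx, F. Calmon and B. Ustun. Predictive multiplicity in classification. \emph{ICML}, 2020.
\bibitem{wilks} S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.}, 1938.
\bibitem{gg} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A}, 1998.
\bibitem{panchenko} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{chatterjee} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 2014.
\bibitem{vdgw} S. van de Geer and M. Wainwright. On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A}, 2017.
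\bibitem{cr} A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR}, 2006.
\bibitem{mvv} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{collina} N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem{noarov} G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
\bibitem{okoroafor} P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.
\bibitem{rolf} E. Rolf, T. Worledge, B. Recht and M. Jordan. Representation matters: Assessing the importance of subgroup allocations in training data. \emph{ICML}, 2021.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
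\bibitem{bun} M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023.
\bibitem{hopkins} M. Hopkins, R. Impagliazzo and C. Ye. Approximate replicability in learning. Preprint, 2025.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{garsia} A. Garsia. \emph{Topics in Almost Everywhere Convergence}. Markham, 1970.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

The appendices use three standard facts. See \cite{blm} for the first two and \cite{garsia} for the third.
\begin{description}
\item[(F1)] If a function of $M$ independent variables changes by at most $b$ when one variable changes, its variance is at most $Mb^2/4$.
\item[(F2)] Take $M$ independent examples, not necessarily identically distributed, and a class of sets of VC dimension at most $d$, where $d\ge1$. The largest deviation of an empirical frequency from its expectation has mean at most $C\sqrt{d/M}$. It exceeds its mean by $u$ with probability at most $e^{-2Mu^2}$.
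\item[(F3)] If $x_1+\dots+x_q=0$ and $\pi$ is a uniformly random permutation, then $\E\max_l(\sum_{i\le l}x_{\pi(i)})^2\le C\sum_ix_i^2$.
\end{description}

We also need a covering lemma.

\begin{lemma}\label{lem:cover}
Let $W$ be a finite interval of integers, let $\phi:W\to[0,1]$ be nonincreasing, and let $\sigma\ge1$. Suppose that $x:W\to[0,1]$ satisfies
\begin{equation}\label{eq:cover}
x(m)\le\phi(m-s)-\phi(m+s)+\sigma/s
\end{equation}
for all integers $s\ge1$ with $m\pm s\in W$. Then $\sum_{m\in W}x(m)^2\le150\sigma$.
\end{lemma}

\begin{proof}
Extend $\phi$ by $2$ to the left of $W$ and by $-1$ to the right. Then \eqref{eq:cover} holds for every $s\ge1$. For each $m$ with $x(m)>0$, let $s(m)=\lceil2\sigma/x(m)\rceil\le3\sigma/x(m)$. By \eqref{eq:cover}, $\phi$ drops by at least $x(m)/2$ between the endpoints of the open interval $(m-s(m),m+s(m))$.

Go through these $m$ in order of decreasing $x(m)$, and keep $m$ if its interval is disjoint from those already kept. The total drop of $\phi$ is $3$, so the kept points $m^*$ satisfy $\sum x(m^*)\le6$.

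Assign each $m$ to a kept point $m^*$ whose interval meets its own and for which $x(m^*)\ge x(m)$. Then $|m-m^*|\le6\sigma/x(m)$, and hence $x(m)\le\min\{x(m^*),6\sigma/|m-m^*|\}$. The points assigned to $m^*$ contribute at most
\[
x(m^*)^2+2\int_0^\infty\min\{x(m^*)^2,36\sigma^2/r^2\}\,dr=x(m^*)^2+24\sigma x(m^*)\le25\sigma x(m^*).
\]
Summing over the kept points proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $j$ and all counts other than $m=t_j$, and let $W$ be the window of $t_j$. Let $F$ be the optimal value in \eqref{eq:erm} and let $f(m)=\E F$. By (F1), $F$ has standard deviation at most $\sqrt N/2$. Write $e=e_j(h_S)$ and $\hat e=\hat e_j(h_S)$, with means $\mu(m)$ and $\hat\mu(m)$.

\emph{Adding examples.} Let $m+s\in W$. Add $s$ fresh draws from $P_j$ to $S$, and call the new optimal value $F^+$. Evaluating the new objective at $h_S$ gives $F^+\le F+se+\xi$, where $\xi$ is centered and has variance at most $s/4$. Since $\E F^+=f(m+s)$,
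\begin{equation}\label{eq:add}
e\ge\frac{f(m+s)-f(m)}s+\frac{Z_+}s,\qquad \E Z_+=0,\quad\|Z_+\|_2\le\tfrac32\sqrt N,
\end{equation}
where $Z_+=(F^+-\E F^+)-(F-\E F)-\xi$.

\emph{Deleting examples.} Let $m-s\in W$. Delete a uniformly random set of $s$ of the examples drawn for cell $j$. The remaining dataset has the law prescribed by the count $m-s$. Its optimal value satisfies $F^-\le F-s\hat e-\xi'$, where $\xi'$ is a centered sum sampled without replacement and has variance at most $s/4$. In the same way,
\begin{equation}\label{eq:delete}
\hat e\le\frac{f(m)-f(m-s)}s+\frac{Z_-}s,\qquad \E Z_-=0,\quad\|Z_-\|_2\le\tfrac32\sqrt N.
\end{equation}

\emph{Approximate monotonicity.} Taking expectations in \eqref{eq:add} and \eqref{eq:delete} shows that for $m<m'$ in $W$,
\begin{equation}\label{eq:slopes}
\mu(m')-\bar\Delta_j\le\hat\mu(m')\le\frac{f(m')-f(m)}{m'-m}\le\mu(m).
\end{equation}
Define $\phi(m)=\min\{\mu(r):r\in W,\ r\le m\}$. This function is nonincreasing, and \eqref{eq:slopes} gives $\phi\le\mu\le\phi+\bar\Delta_j$. Substitute \eqref{eq:slopes} into \eqref{eq:add} and \eqref{eq:delete}, and use $e\le\hat e+\Delta_j$. Whenever $m\pm s\in W$, we obtain
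\[
\phi(m+s)-\bar\Delta_j-\frac{|Z_+|}s\ \le\ e\ \le\ \phi(m-s)+\bar\Delta_j+\Delta_j+\frac{|Z_-|}s .
\]
Therefore $x(m)=\|(|e-\phi(m)|-\Delta_j-\bar\Delta_j)_+\|_2$ satisfies \eqref{eq:cover} with $\sigma=3\sqrt N$. By Lemma~\ref{lem:cover}, the average of $x(m)^2$ over $W$ is at most $450\sqrt N/w_j$. Set $\phi_j(t)=\phi(t_j)$, with $\phi$ built from the other counts of $t$, and average over those counts.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:main}}\label{app:three}

\begin{lemma}\label{lem:cal}
For two predictors $h,h'$ and a group $g$, let $D=\max_y|e_{(g,y)}(h)-e_{(g,y)}(h')|$, with the zero-one loss.
\begin{enumerate}
\item[(a)] If $(g,v)$ has frequency at least $\psi$ under both predictors, then $|\ce(h,g,v)-\ce(h',g,v)|\le D/\psi$.
\item[(b)] Suppose that the labels are balanced in $g$ and all four cell errors are at most $1/3$. Then both categories have frequency at least $1/3$ under both predictors, and $|\ce(h,g,v)-\ce(h',g,v)|\ge D/4$ for some $v$.
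\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=\Pr[y\ne v\mid g]\,e_{(g,1-v)}(h)$ and $b=\Pr[y=v\mid g]\,(1-e_{(g,v)}(h))$. The category has frequency $a+b$. Its calibration error has absolute value $r=a/(a+b)$, and its sign depends only on $v$. Define $a',b',r'$ from $h'$. Since $(1-r')a'=r'b'$,
\begin{equation}\label{eq:identity}
(a+b)(r-r')=(1-r')(a-a')+r'(b'-b).
\end{equation}
The right side has absolute value at most $D$, which proves (a).

In (b), $a+b\in[1/3,2/3]$ and $r'\le1/3$. Choose $v$ with $|a-a'|=D/2$. Then $|b-b'|\le D/2$, so the right side of \eqref{eq:identity} has absolute value at least $(1-2r')D/2\ge D/6$. Hence $|r-r'|\ge D/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
By Theorem~\ref{thm:general} and Markov's inequality,
\[
\Pr\big[|e_j(h_S)-\phi_j(t)|>3\eta\big]\le\frac{450\sqrt N}{w_j\eta^2}+\Pr[\Delta_j>\eta].
\]
Take a union bound over the cells and the two runs. Outside these events, the cell errors of the two runs differ by at most $6\eta=\psi\epsilon$, and Lemma~\ref{lem:cal}(a) applies.
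\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amb}]
Use the notation of Appendix~\ref{app:general}, and put $f'(m)=f(m+1)-f(m)\in[0,1]$. Error counts are integers, so a new example raises the optimal value exactly when every minimizer misclassifies it. Thus $f'(m)\ge\mu(m)-A(m)$, where $A(m)$ is the mean of $\amb_j$ at count $m$.

Let $s=\lceil N^{1/4}\sqrt{w_j}\rceil\le N$ and $a(m)=(f(m+s)-f(m))/s$. Inequality \eqref{eq:add} remains valid for $m+s\notin W$ if $N$ is replaced by $2N$. As $Z_+$ is centered, $2\E(a(m)-e)_+\le\E|Z_+|/s\le3\sqrt N/s$. Hence
\[
\E|e-a(m)|=\mu(m)-a(m)+2\E(a(m)-e)_+\le A(m)+f'(m)-a(m)+3\sqrt N/s .
\]
Now $a(m)$ is the average of $f'(m+i)$ over $0\le i<s$, and $\sum_{m\in W}(f'(m)-f'(m+i))\le i$ by telescoping. Averaging over the composition gives
\[
\E|e-a(t_j)|\le\E[\amb_j]+\frac s{w_j}+\frac{3\sqrt N}s\le\E[\amb_j]+\frac{5N^{1/4}}{\sqrt{w_j}}.
\]
The number $a(t_j)$ is the same for both runs, so the triangle inequality completes the proof.
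\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Both constructions use $k$ disjoint, equally likely groups with balanced labels. Each group contains two \emph{coin points} $u_+,u_-$. For a parameter $|\theta|\le1/16$, we set
\[
P_{(g,1)}(u_\pm)=\tfrac18\pm\theta,\qquad P_{(g,0)}(u_\pm)=\tfrac18\mp\theta .
\]
Every predictor has a \emph{sign} $b\in\{\pm1\}$. In every group it predicts $1$ at $u_b$ and $0$ at $u_{-b}$. The coin points therefore contribute $1/8-b\theta$ to each cell error, and a shattered set contains at most one of them.

Every other point belongs to a single cell and so has a fixed label. We describe predictors by where they err on these points. Intervals carry uniform mass. In each cell, any mass not mentioned sits on a point that all predictors classify correctly.

\subsection{Proof of Theorem~\ref{thm:all}}

\emph{The class.} Choose an even integer $K$ with $1/(400\epsilon)\le K\le1/(200\epsilon)$, so that $K\ge4$. Let
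\[
\lambda=\frac1{16k^2},\qquad\theta_0=\frac{\lambda}{K^2}.
\]
The family of distributions is indexed by $\theta\in[-\theta_0,\theta_0]$. Each cell $l$ has an interval $I_l$ of $P_l$-mass $1/8$ and an interval $J_l$ of $P_l$-mass $1/64$.

A predictor is indexed by two distinct cells $i,j$ and an integer $a\in\{0,\dots,K\}$. Its sign is $b=(-1)^a$. Put $u=a/K$, and define a vector $x$ by $x_i=u$, $x_j=1-u$ and $x_l=0$ otherwise. On $I_l$, the predictor is correct on an initial fraction $x_l$ and errs on the rest. On every $J_l$, it errs exactly on an initial segment of mass $\lambda(u-1/2)^2$. Its cell errors are
\begin{equation}\label{eq:errors}
e_l=\tfrac18-b\theta+\tfrac18(1-x_l)+\lambda\big(\|x\|_\infty-\tfrac12\big)^2\le\tfrac13 .
\end{equation}
A shattered set has at most one point in $\bigcup_lJ_l$, because the error sets there are nested. It has at most one point in each $I_l$. It meets at most two of the $I_l$, since no predictor is correct on points of three. With the coin points, the VC dimension is at most $4$.

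\emph{Opposite signs force disagreement.} Since $K$ is even, $Kx$ has an odd entry exactly when $b=-1$. Predictors of opposite signs thus have $\|x-x'\|_\infty\ge1/K$. The quadratic term in \eqref{eq:errors} changes by at most $\lambda\|x-x'\|_\infty$. So in some cell their errors differ by at least
\[
\big(\tfrac18-\lambda\big)\frac1K-2\theta_0\ge\frac1{32K}>4\epsilon .
\]
By Lemma~\ref{lem:cal}(b), two runs with opposite signs disagree.

\emph{Accuracy determines the sign at $\theta=\pm\theta_0$.} Apart from a constant and the term $-b\theta$, the risk $L_t$ equals
\[
V(i,j,u)=-\frac{t_iu+t_j(1-u)}{8|t|}+\lambda\big(u-\tfrac12\big)^2 .
\]
Let $i^*$ and $j^*$ be the cells with the largest and second largest counts. Exchanging $i$ and $j$ if necessary, we may take $u\ge1/2$, and then $V(i,j,u)\ge V(i^*,j^*,u)$. Completing the square gives
\[
V(i^*,j^*,u)=V^*+\lambda(u-u^*)^2,\qquad u^*=\frac12+\frac{t_{i^*}-t_{j^*}}{16\lambda|t|},
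\]
where $V^*$ does not depend on $u$.

Call $t$ \emph{good} if $t_{i^*}-t_{j^*}\le n/k$. Write $t_l=n+\lfloor nU_l\rfloor$ with independent uniform $U_l$. The gap between the two largest $U_l$ exceeds $z$ with probability $(1-z)^{2k}$. Since $n\ge10k$, the probability that $t$ is not good is at most $(1-0.9/k)^{2k}\le e^{-1.8}<1/6$.

For good $t$, the bound $|t|\ge2kn$ gives $u^*\in[1/2,1]$. There is then an $a$ of each parity with $|a/K-u^*|\le1/K$, so each sign has a predictor with $V\le V^*+\theta_0$. At $\theta=\pm\theta_0$, every predictor whose sign is opposite to that of $\theta$ therefore has excess risk at least $\theta_0$. Since $\epsilon^2/k^2\le\theta_0/12$, Markov's inequality shows that the learner returns such a predictor with probability at most $1/6+1/12=1/4$.

\emph{Averaging over $\theta$.} Condition on $t$ and on the shared seed, and let $Q(\theta)$ be the probability that a run returns the sign $+1$. This is a polynomial in $\theta$. The previous step gives $\E[Q(\theta_0)-Q(-\theta_0)]\ge1/2$.

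One example has Fisher information $(1/8+\theta)^{-1}+(1/8-\theta)^{-1}\le32$, so the dataset has information at most $B=128kn$. Applying Cauchy--Schwarz to the score gives $|Q'|\le\sqrt{BQ(1-Q)}$. Consequently,
\[
\int_{-\theta_0}^{\theta_0}Q(1-Q)\,d\theta\ \ge\ \frac1{\sqrt B}\int_{-\theta_0}^{\theta_0}\sqrt{Q(1-Q)}\,|Q'|\,d\theta\ \ge\ \frac{(Q(\theta_0)-Q(-\theta_0))^2}{4\sqrt B}.
\]
The last step uses $\sqrt{z(1-z)}\ge\min\{z,1-z\}$. The integral of this minimum over a subinterval of $[0,1]$ of length $L$ is at least $L^2/4$.

The two runs have opposite signs with conditional probability $2Q(1-Q)$. Take expectations, apply Jensen's inequality, and average over $\theta$. For some $\theta$, the runs disagree with probability at least
\[
\frac1{16\theta_0\sqrt B}=\frac{k^2K^2}{\sqrt{128kn}}\ge\frac{k^2}{C\epsilon^2\sqrt{kn}} .
\]
This probability is at most $\delta$, which proves the theorem.\qed

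\subsection{Proof of Theorem~\ref{thm:capacity}}

Take $\theta=0$, $q=\lfloor(d-3)/2\rfloor\ge2$ and $p=1/(8q)$. Let $W=\{n,\dots,2n-1\}$. We assume that $n/d$ exceeds a large absolute constant, which will be ensured by the choice of $\epsilon_1$.

\emph{A random walk.} Let $X_m$ be a sum of $m$ independent steps, each equal to $1$ with probability $p$, to $-1$ with probability $p$, and to $0$ otherwise. Put $G(m)=\E(X_m)_+$. Then
\[
G'(m):=G(m+1)-G(m)=p\,\Pr[X_m=0]=\frac p{2\pi}\int_{-\pi}^{\pi}(1-2p+2p\cos z)^m\,dz .
\]
The base of the power lies in $[0,1]$, so $G'$ is nonincreasing and $G$ is concave. Rescaling $z$ by $\sqrt{mp}$ and using dominated convergence gives $G'(m)\sim\sqrt{p/(4\pi m)}$ as $mp\to\infty$, uniformly in $p\le1/8$. Summation gives $G(m)\sim\sqrt{mp/\pi}$. The intercept $A(m)=G(m)-mG'(m)$ therefore satisfies $A(m)\sim\frac12\sqrt{mp/\pi}$. In particular, $A$ is positive on $W$, and $\max_WA\le2\min_WA$.

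For $r\in W$, define
\[
T^*=q\min_WA,\qquad q_r=\lfloor T^*/A(r)\rfloor,\qquad\beta_r=q_rG'(r).
\]
Then $\lfloor q/2\rfloor\le q_r\le q$, and
\begin{equation}\label{eq:beta}
C^{-1}\sqrt{d/n}\le\beta_r\le C\sqrt{d/n}\le1/12 .
\end{equation}

\emph{The class.} Each of the two cells of the first group has $q$ pairs of points, every point having mass $p$, and an interval of mass $1/12$. By default, a predictor errs on the first point of each pair, and is correct on the second point and on the intervals.

A member of $\cH$ chooses one of these two cells, an index $r\in W$ and a subset of the first $q_r$ pairs in that cell. It reverses the default on the chosen pairs, and errs on the initial segment of mass $\beta_r$ in that cell's interval. Its sign is $+1$ if the chosen cell has label $0$, and $-1$ otherwise.

A shattered set contains at most one point from each pair, one from each interval and one coin point. The VC dimension is thus at most $2q+3\le d$. The error is $1/4+\beta_r$ in the chosen cell and $1/4$ in the other. Fix $C_1$ so that $n=\lfloor d/(C_1\epsilon^2)\rfloor$ and \eqref{eq:beta} give $\beta_r>4\epsilon$. By Lemma~\ref{lem:cal}(b), two runs with opposite signs disagree.

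\emph{The two signs are always nearly tied.} Fix any composition, and consider one of the two cells, with count $m\in W$. Let $Y_i$ be the positive part of the number of examples at the first point of pair $i$ minus the number at the second. Let $B_r$ count the examples in the initial segment of mass $\beta_r$. Away from the coin points, the best predictor choosing this cell saves
\[
T=\max_{r\in W}\Big\{\sum_{i\le q_r}Y_i-B_r\Big\}
\]
training errors relative to the default. By concavity of $G$, the expression in braces has mean
\[
q_r\big(G(m)-mG'(r)\big)\le q_rA(r)\le T^* .
\]
At $r=m$ its mean is $q_mA(m)\ge T^*-A(m)$, and $A(m)\le G(m)\le\sqrt{2mp}\le\sqrt n$. The largest mean is therefore within $\sqrt n$ of $T^*$, whatever $m$ is.

By (F2), $\E\max_r|B_r-m\beta_r|\le C\sqrt n$. Let $\bar Y$ be the average of $Y_1,\dots,Y_q$. Then
\[
\max_{l\le q}\Big|\sum_{i\le l}Y_i-lG(m)\Big|\le\max_{l\le q}\Big|\sum_{i\le l}(Y_i-\bar Y)\Big|+\Big|\sum_{i\le q}Y_i-qG(m)\Big| .
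\]
The $Y_i$ are exchangeable and $\E\sum_iY_i^2\le2mpq\le n$. Applying (F3) conditionally on their multiset bounds the mean of the first term by $C\sqrt n$. Changing one example changes $\sum_iY_i$ by at most $2$, so (F1) gives the same bound for the second term. We conclude that $\E|T-T^*|\le C\sqrt n$.

Let $F_\pm$ be the least number of training errors away from the coin points among predictors of sign $\pm1$. The number $T^*$ is the same for both cells, so $\E|F_+-F_-|\le C_2\sqrt n$ for an absolute constant $C_2$.

\emph{The coin points decide.} For large $n$, with probability at least $1/2$, we have $|F_+-F_-|\le4C_2\sqrt n$ and at least $n/4$ examples fall on coin points. Condition on which examples fall there and on the values of all the others. The difference between the numbers of coin errors made by the two signs is then a sum of at least $n/4$ independent fair signs. By the central limit theorem, it exceeds $4C_2\sqrt n$ with probability at least an absolute constant $p_0>0$, and the same holds for its negative.

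Each sign is therefore forced on every minimizer with probability at least $p_0/2$. The two runs have opposite signs with probability at least $\delta_1=p_0^2/2$. Finally, choose $\epsilon_1$ small enough that $n/d$ is as large as was assumed.\qed

\subsection{The lower bound in Theorem~\ref{thm:main}}

On the class of Theorem~\ref{thm:all}, (F2) shows that every ERM has expected excess risk at most $C/\sqrt{kn}$. Let $n$ be the largest integer that violates the conclusion of that theorem, so that $n$ has order $k^3/(\epsilon^4\delta^2)$. If $C_0$ is large enough, then $n\ge10k$ and $C/\sqrt{kn}\le\epsilon^2/k^2$. Every ERM must then fail to be reproducible at scale $n$ for some distribution in the family. Hence $\mrep_{k,d}\ge k^4/(C\epsilon^4\delta^2)$ for $d\ge4$.

For $d\ge7$, Theorem~\ref{thm:capacity} gives $\mrep_{k,d}\ge kd/(C\epsilon^2)$, provided that $1/C_0<\min\{\epsilon_1,\delta_1\}$. For $4\le d\le6$, this bound follows from the first. The larger of the two bounds is at least half their sum, which completes the proof.\qed

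\end{document}
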